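\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{parskip}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multi-probe consistent hashing with limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

Multi-probe consistent hashing with $K$ independent probes per key has
peak-to-average load ratio about $\frac{K}{K-1}$ when its $n$ nodes are hashed
fully at random. We determine how far the assumption on the nodes can be
weakened. For $n^{-1/3} \le \eps \le \frac{1}{10}$ and the worst
$k$-independent node hash, an expected ratio of $1+\eps$ takes
$\Theta(\frac{n}{\eps})$ probes if $k=2$, $\Theta(\frac{\ln n}{\eps})$ probes
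if $k=3$, and $\frac{1}{\eps}+O(1)$ probes if $k \ge 4$. The least independence
that guarantees a constant ratio with high probability is $4$ for each fixed
$K \ge 3$, and is $8$ for $K=2$.

\section{Introduction}

Consistent hashing \cite{Karger} lets clients agree on an assignment of keys to
a changing set of nodes. The \emph{load} of a node is the fraction of the key
space assigned to it, and the \emph{peak-to-average load ratio} is the largest
load divided by $\frac1n$. Appleton and O'Reilly's \emph{multi-probe consistent
hash} \cite{AO} places each node at one point of a ring. It hashes a key to $K$
probes, finds the node following each probe, and returns the one nearest to its
probe. They obtain a ratio of $\frac{K}{K-1}+o(1)$, in expectation and with
high probability.

Their results are stated for a node hash drawn from a universal family, while
their analysis treats the nodes as a Poisson process. A client that stores only
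a short seed cannot hash fully at random, so the difference matters. Call a
hash function \emph{$k$-independent} if any $k$ inputs receive independent
uniform values \cite{WC}. We ask how large $k$ must be to retain each of three
properties:
\begin{enumerate}
\item An expected ratio of $1+\eps$ from about $\frac1\eps$ probes.
\item A constant ratio, with high probability, from a fixed number of probes.
\item The precise ratio $\frac{K}{K-1}+o(1)$, with high probability.
\end{enumerate}

Karger et al.\ \cite{Karger} analyze the ring with virtual nodes under
logarithmic independence. Guan's recent \emph{local rendezvous hash}
\cite{Guan}, proposed as an alternative to multi-probe hashing, is analyzed for
independent uniform positions. We know of no earlier analysis of multi-probe
hashing under limited independence.

P\u{a}tra\c{s}cu and Thorup \cite{PT} show that linear probing requires
$5$-independence and that $\eps$-min-wise hashing requires
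$\Omega(\ln\frac1\eps)$-independence, matching the upper bounds of Pagh et
al.\ \cite{PPR} and Indyk \cite{Indyk}. Knudsen and St\"ockel \cite{KS}
determine the order of the min-wise bias for $k=2,3,4$. These are the closest
earlier results. For $K=2$ the ratio is $n$ times the sum of the squared gaps
between nodes, and it is implicit in \cite{PT,KS} that its worst-case
expectation is $\Theta(\ln n)$ for $k=2,3$ and $O(1)$ for $k=4$. However, those
papers do not show how much further probes help, and their bounds in
expectation do not give constant bounds with high probability.

Benjamini, Gurel-Gurevich and Peled \cite{BGP} use the classical moment problem
to bound the probability that $k$-independent bits are all $1$. They also
combine $k$-independent distributions into $(2k+1)$-independent ones. We use
both ideas. However, their bound concerns the chance that one fixed arc is
empty, whereas the peak load depends on the fraction of all arcs that are empty
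in a single outcome.

We answer all three questions, assuming throughout that the probes are
independent and uniform. Our lower bounds are for the worst $k$-independent
family.
\begin{enumerate}
\item Let $n^{-1/3} \le \eps \le \frac{1}{10}$. With $4$-independence,
  $\frac1\eps+O(1)$ probes suffice. With $3$-independence the number needed is
  $\Theta(\frac{\ln n}{\eps})$. With $2$-independence it is
  $\Theta(\frac{n}{\eps})$, which exceeds the number of nodes
  (Theorem~\ref{thm:expected}).
\item The threshold is $k=4$ for every fixed $K \ge 3$, but $k=8$ for $K=2$
  (Theorem~\ref{thm:whp}). For two probes, $8$-independence gives a ratio of at
  most $\pi+o(1)$, while $7$-independence guarantees only $\Theta(\ln n)$.
\item No constant $k$ suffices. For fixed $k \ge 4$, the best guarantee in the
  limit $n \to \infty$ is
  $\frac{K}{K-1}+(1+o(1))K^{-2\lfloor k/4\rfloor}$ as $K$ grows
  (Theorem~\ref{thm:whp}).
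\end{enumerate}
So the statements of \cite{AO} fail if `universal' is read as $2$-independent,
and their high-probability statement fails under every constant independence.
We do not dispute their conclusions for fully random nodes.

\section{Analysis}

A \emph{placement} is a random vector $X=(X_1,\ldots,X_n)$ of node positions on
the unit ring $[0,1)$. It is $k$-independent if any set of at most $k$
coordinates is independent and uniform. Each key has $K \ge 2$ uniform probes,
independent of each other and of $X$. We write $R \ge 1$ for the
peak-to-average load ratio, which is a function of $X$. `With high probability'
means with probability $1-n^{-\Omega(1)}$. Implied constants are absolute unless
a subscript or a fixed parameter indicates otherwise.

The main results are Theorems~\ref{thm:expected} and~\ref{thm:whp}. We treat
the expected ratio first, since the second theorem reuses a construction from
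the first.

\subsection{Hashing keys $K$ ways}

For $0<x\le n$, let $N=N(t,x)$ count the nodes in the \emph{window}
$[t,t+\frac xn)$. Write $\langle\cdot\rangle$ for the average over $t$ with the
placement held fixed, so that $\langle N\rangle=x$ always. Define
\begin{equation}
V(x)=\langle \one[N=0]\rangle, \qquad
M_i(x)=\Big\langle \binom Ni\Big\rangle, \qquad
Q(x)=\frac{2M_2(x)}{x}.
\end{equation}
If $g_u$ is the length of the gap before node $u$, then
$V(x)=\sum_u (g_u-\frac xn)_+$. The following formula appears in \cite{AO} with
an error term, which is not needed.

\begin{lemma}\label{lem:formula}
We have $R=K\int_0^n V(x)^{K-1}\dx$. In particular $R=n\sum_u g_u^2$ for $K=2$.
If all nodes lie in $q$ disjoint arcs of total length at most $\frac1K$, then
$R\ge\frac{n}{4q}$.
\end{lemma}

\begin{proof}
A key goes to $u$ when one probe lands at distance $\frac xn<g_u$ before $u$
and the other probes are farther than $\frac xn$ from their successors. So $u$
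has load $\frac Kn\int_0^{ng_u}V^{K-1}\dx$. This is greatest for the largest
gap, beyond which $V$ vanishes.

For the last claim, all probes miss the arcs with probability at least
$(1-\frac1K)^K\ge\frac14$. The key then goes to the first node of one of the
$q$ arcs.
\end{proof}

\begin{lemma}\label{lem:moments}
Always $0\le Q\le n-1$ and
\begin{equation}\label{eq:VQ}
V\le 1-\frac{x}{1+Q}, \qquad V\le 1-x+\frac{xQ}{2}.
\end{equation}
For a $k$-independent placement:
\begin{enumerate}
\item $\E Q\le x$ if $k\ge2$.
\item $\Var Q\le x$ if $k\ge3$, and $\Var Q\le\frac{2x}{n}$ if $k\ge4$.
\item $\E\left|M_i-\frac{x^i}{i!}\right|=O_i\big((1+x)^i/\sqrt n\big)$ if
  $k\ge 2i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $x^2\le(1-V)\langle N^2\rangle=(1-V)x(1+Q)$. The second
bound in \eqref{eq:VQ} follows from $\one[N=0]\le 1-N+\binom N2$.

Choose a uniform node and a uniform window containing it, and let $Y\le n-1$
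count the other nodes in that window. Then $Q=\E[Y\mid X]$. The variable $Y$
has the mean of $\mathrm{Bin}(n-1,\frac xn)$ if $k\ge2$, and also its variance
if $k\ge3$. So $\E Q\le x$ and $\Var Q\le\Var Y\le x$ in these cases.

Write $M_i=\sum_T\phi_T$, where $T$ ranges over sets of $i$ nodes and $\phi_T$
is the measure of those $t$ whose window contains $T$. For $T=\{u,v\}$ the term
$\phi_T$ depends only on $X_u-X_v$. If $k\ge4$, distinct pairs have independent
differences, so $\Var M_2\le\binom n2(\frac xn)^3$ and
$\Var Q\le\frac{2x}{n}$.

Finally let $k\ge2i$. Disjoint sets $T,T'$ give independent terms. If $T$ and
$T'$ intersect then so must their windows, which gives
$\E\phi_T\phi_{T'}\le\frac{2x}{n}(\frac xn)^{|T\cup T'|}$. For each $s\le2i-1$
there are $O_i(n^s)$ pairs with $|T\cup T'|=s$. Hence
$\Var M_i=O_i((1+x)^{2i}/n)$. Also
$\E M_i=\binom ni(\frac xn)^i=\frac{x^i}{i!}+O_i(\frac{x^i}{n})$.
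\end{proof}

\subsection{Hashing nodes with $3$-independence}

Following \cite{PT}, we mix rare clustered placements with a common placement
that is unusually even. To defeat $K$ probes, the clusters may occupy only a
$\frac1K$ fraction of the ring. Each therefore distorts the triple correlations
at about $\log_2K$ scales. The main work is to cancel this distortion cheaply
enough that clusters of every size can be used together.

\begin{lemma}\label{lem:three}
Let $H=\lfloor\log_2n\rfloor-9$ and $\kappa=\lceil\log_2K\rceil\le H$. There is
a $3$-independent placement with disjoint events $E_0,\ldots,E_{H-\kappa}$ such
that $\Pr(E_a)=2^{a-\kappa-9}/n$ and $R\ge n/2^{a+2}$ on $E_a$. Consequently
\begin{equation}\label{eq:three}
\E R\ge1+\frac{H-\kappa+1}{2^{13}K}, \qquad
\Pr(R\ge L)\ge\frac{1}{2^{13}KL}\quad\text{for } 2^9K\le L\le\frac n4.
\end{equation}
Any $s$ nodes of this placement have joint density at most $n^s$.
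\end{lemma}

\begin{proof}
A \emph{cell} of level $\ell$ is a dyadic interval of length $2^{-\ell}$.
Number the binary digits of a position from $0$, so that digit $\ell$ selects a
half of a cell of level $\ell$. Every placement below has a density that is
constant on products of cells of level $H$. This gives the density bound.

\emph{A test for $3$-independence.} Let the Haar function $h_I$ be $1$ on the
left half of cell $I$, $-1$ on its right half, and $0$ elsewhere. Let
$\chi_\ell(y,z)=\sum_I h_I(y)h_I(z)$, summed over cells of level $\ell$. For
uniformly chosen distinct nodes $u,v,w$ define
\begin{align*}
A_\ell&=\E\,\chi_\ell(X_u,X_v) && (0\le\ell<H),\\
B_{\ell m}&=\E\,\chi_\ell(X_u,X_v)\chi_m(X_v,X_w) && (0\le\ell<m<H).
\end{align*}
These coefficients are linear under mixing of placements. To \emph{scramble} a
placement, relabel the nodes uniformly at random, and rearrange the cells of
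level $H$ by a uniform automorphism of the binary tree of cells, as in Owen
\cite{Owen}. Scrambling preserves the coefficients. We claim that if they all
vanish, then the scrambled placement is $3$-independent.

The constant function and the $h_I$ of level below $H$ span the functions
constant on cells of level $H$. So it suffices that every product of one, two
or three such Haar functions, evaluated at distinct nodes, has mean zero.
Swapping the halves of a cell $I$ preserves the scrambled distribution, negates
$h_I$, and fixes $h_J$ for every $J\not\subseteq I$. Taking $I$ to be a deepest
cell in the product shows that the mean is zero unless $I$ occurs exactly
twice. If there is a third factor $h_J$, swapping the halves of $J$ shows that
the mean is zero unless $J\supsetneq I$. Let $I$ and $J$ have levels $m$ and
$\ell$. All cells of one level are equivalent under automorphisms, so the two
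remaining kinds of product have means $2^{-m}A_m$ and $\pm2^{-m}B_{\ell m}$.
This proves the claim.

\emph{Components.} We mix the fully random placement, whose coefficients are
zero, with three kinds of component.

The \emph{grid} puts $\lfloor n/2^H\rfloor$ nodes in each cell of level $H$,
for a total of $n'\ge\frac n2$, and places the other nodes independently and
uniformly. Terms involving one of the other nodes have mean zero, by
orthogonality of the Haar functions. For any $y$, the sum of $\chi_\ell(X_u,y)$
over the $n'$ grid nodes is zero. So for a grid node $v$, the sum of
$\chi_\ell(X_u,X_v)$ over grid nodes $u\ne v$ is $-1$. If $w$ is another grid
node with $\chi_m(X_v,X_w)\ne0$, the sum over $u\ne v,w$ is $-2$. Hence at all
levels
\[
A_\ell=-\frac{n'}{n(n-1)}, \qquad B_{\ell m}=\frac{2n'}{n(n-1)(n-2)}.
\]

In the other two components the nodes are independent with a common density
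$f$. Write $\hat f_I=\int fh_I$. Then $A_\ell=\sum_I\hat f_I^2$ over cells of
level $\ell$. Also $B_{\ell m}=\sum_I\pm\hat f_J\hat f_I^2$ over cells of level
$m$, where $J\supset I$ has level $\ell$ and the sign is that of $h_J$ on $I$.
Coefficients not listed below are zero.

The \emph{cluster} $C(a,b)$ sets digits $a,\ldots,b-1$ of each node to $0$ and
leaves the other digits uniform. It has
\[
A_\ell=2^{-a}\quad(a\le\ell<b), \qquad B_{\ell m}=4^{-a}\quad(a\le\ell<m<b).
\]

The \emph{corrector} $T(\ell,m)$ has bias $\delta=\frac12 2^{-(m-\ell)/2}$. It
sets digit $\ell$ to $0$ with probability $\frac{1+\delta}{2}$. If digit $\ell$
is $1$, it sets digit $m$ to $0$. All remaining choices are uniform. It has
\[
A_\ell=\delta^22^{-\ell}=\tfrac14 2^{-m}, \qquad
A_m=\tfrac12(1-\delta)^22^{-m}, \qquad
B_{\ell m}=-\delta2^{-\ell}A_m\le-\tfrac1{16}2^{-\ell/2-3m/2}.
\]

\emph{Weights.} Put $\gamma=2^{-9}$, so that $2^H\le\gamma n$. We assign
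weights in three steps.
\begin{enumerate}
\item Give the grid weight $\frac12$, and give $C(a,a+\kappa)$ weight
  $\gamma2^{a-\kappa}/n$ for $0\le a\le H-\kappa$. The grid contributes between
  $-\frac1n$ and $-\frac1{4n}$ to each $A_\ell$, and the clusters contribute at
  most $\gamma\kappa2^{-\kappa}/n\le\gamma/n$. To $B_{\ell m}$ the grid
  contributes at most $2/n^2\le\gamma2^{-m}/n$, and the clusters contribute at
  most $\frac\gamma n\sum_{a+\kappa>m}2^{-a-\kappa}\le\gamma2^{-m}/n$. Both
  contributions to $B_{\ell m}$ are nonnegative.
\item Give each $T(\ell,m)$ the weight that cancels $B_{\ell m}$. This weight
  is at most $32\gamma2^{(\ell+m)/2}/n$. It adds at most
  $16\gamma2^{-(m-\ell)/2}/n$ to each of $A_\ell$ and $A_m$. Since
  $2\sum_{d\ge1}2^{-d/2}<5$, the correctors add at most $80\gamma/n$ to any one
  $A_\ell$. As $81\gamma<\frac14$, every $A_\ell$ now lies in $[-\frac1n,0]$.
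\item Give each $C(\ell,\ell+1)$ the additional weight that cancels $A_\ell$.
  This weight is at most $2^\ell/n$, and it changes no other coefficient.
\end{enumerate}
The weights total at most $\frac12+\gamma^2+96\gamma^2+\gamma<1$. Give the
remainder to the fully random placement, and scramble. The result is
$3$-independent.

Let $E_a$ be the event that the component $C(a,a+\kappa)$ of step 1 is chosen.
On $E_a$ the nodes lie in $2^a$ cells of total length
$2^{-\kappa}\le\frac1K$, so $R\ge n/2^{a+2}$ by Lemma~\ref{lem:formula}. Then
$R-1\ge n/2^{a+3}$, and summing over $a$ gives the first part of
\eqref{eq:three}. For the second part choose $a$ with
$n/2^{a+3}<L\le n/2^{a+2}$.
\end{proof}

\subsection{Peak-to-average load ratio in expectation}

\begin{lemma}\label{lem:expected}
For $K\ge3$ and any $k$-independent placement,
\begin{equation}
\E R\le\frac{K}{K-1}+
\begin{cases}
O(n/K) & \text{if } k\ge2,\\
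O(\ln(nK)/K) & \text{if } k\ge3,\\
O(K^{-2}+K/n) & \text{if } k\ge4.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
We bound $\E V^{K-1}$ by Lemma~\ref{lem:moments} and integrate against $K\dx$.
Put $s=(K-1)x$, and note that $K\int_0^\infty e^{-s}\dx=\frac{K}{K-1}$. By
\eqref{eq:VQ}, $V^{K-1}\le\psi(Q)$, where $\psi(y)=e^{-s/(1+y)}$. With
$\tau=\frac{s}{1+y}$ we have
\begin{equation}\label{eq:psi}
\psi'(y)=\frac{se^{-\tau}}{(1+y)^2}=\frac{\tau^2e^{-\tau}}{s}
=\frac{(1+y)\tau^3e^{-\tau}}{s^2}.
\end{equation}

Let $k\ge2$. For $y\le n-1$ we have $\tau\ge\frac sn$, and
$\tau^2e^{-\tau/2}<3$. So $\psi'(y)\le3e^{-s/(2n)}/s$. Since $\E Q\le x$,
\[
\E V^{K-1}\le e^{-s}+\frac{3e^{-s/(2n)}}{K-1}.
\]
The second term contributes at most $6nK/(K-1)^2=O(n/K)$.

For $k\ge3$ we split the integral at $x=\frac12$, beginning with the upper
range. Put $W=1+Q-x$. By \eqref{eq:VQ}, $W\ge0$ and $V\le\frac{W}{x+W}$. Also
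$\E W\le1$, so $W\le2(W-\E W)$ whenever $W>2$. In that case we use
\[
\Big(1+\frac xW\Big)^{K-1}\ge\binom{K-1}{2}\frac{x^2}{W^2}
\ge\frac{K^2x^2}{9W^2}.
\]
Adding the cases $W\le2$ and $W>2$ gives
\[
\E V^{K-1}\le\Big(\frac{2}{x+2}\Big)^{K-1}+\frac{36\Var Q}{K^2x^2}.
\]
Over $[\frac12,n]$ the first term contributes $O((4/5)^K)$. The second
contributes $O(\frac{\ln n}{K})$ if $k\ge3$, and $O(\frac{\ln n}{Kn})$ if
$k\ge4$.

Now let $x\le\frac12$ and $k\ge3$. The first and last forms in \eqref{eq:psi}
give $\psi'(y)\le2(1+y)\min(1,s^{-2})$. Since $\E(2Q+Q^2)\le4x$,
\[
\E V^{K-1}\le e^{-s}+4x\min(1,s^{-2}).
\]
The second term contributes $O(\frac{\ln K}{K})$, which completes the case
$k\ge3$.

Finally let $x\le\frac12$ and $k\ge4$. If $Q\le1$, the second bound in
\eqref{eq:VQ} gives $V\le e^{-x/2}$ and
$V-e^{-x}\le\frac{x^3}{6}+\frac{x(Q-x)}{2}$. By the mean value theorem, in all
cases
\[
V^{K-1}\le e^{-s}+Ke^{-(K-2)x/2}\big(x^3+x(Q-x)_+\big)+\one[Q>1].
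\]
We have $\E(Q-x)_+\le\sqrt{2x/n}$, and $\Pr(Q>1)\le8x/n$ by Chebyshev's
inequality. The error terms therefore contribute
$O(K^{-2}+(Kn)^{-1/2}+K/n)$. To finish, note that
$\frac{\ln n}{Kn}=O((Kn)^{-1/2})$ and $(Kn)^{-1/2}\le K^{-2}+K/n$.
\end{proof}

Let $K_k(n,\eps)$ be the least $K\ge2$ such that every $k$-independent
placement of $n$ nodes has $\E R\le1+\eps$.

\begin{theorem}\label{thm:expected}
For $n^{-1/3}\le\eps\le\frac1{10}$,
\begin{equation}
K_2(n,\eps)=\Theta\Big(\frac n\eps\Big), \qquad
K_3(n,\eps)=\Theta\Big(\frac{\ln n}{\eps}\Big), \qquad
K_k(n,\eps)=\frac1\eps+O(1)\quad(k\ge4).
\end{equation}
\end{theorem}

\begin{proof}
The upper bounds for $k=2,3$ follow directly from Lemma~\ref{lem:expected}. For
$k\ge4$ and $\frac1\eps\le K\le\frac2\eps$, that lemma gives
$\E R\le1+\frac1{K-1}+O(\eps^2)$. So $\frac1\eps+O(1)$ probes suffice when
$\eps$ is at most an absolute constant $\eps_0$. For larger $\eps$, $O(1)$
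probes suffice: use the result for $\eps_0$ if $n\ge\eps_0^{-3}$, and the bound
for $k=2$ otherwise.

For the lower bounds, first take the fully random placement. It has
$\E V=(1-\frac xn)^n$, so Jensen's inequality gives
$\E R\ge\frac{Kn}{(K-1)n+1}$. Hence
$K_k\ge(1+\eps)(1-\frac1n)/\eps\ge\frac1\eps$ for every $k$.

For $k=3$ this settles bounded $n$. For large $n$ and $K\le\sqrt n$,
Lemma~\ref{lem:three} gives $\E R\ge1+\Omega(\frac{\ln n}{K})$. So
$K_3=\Omega(\min(\sqrt n,\frac{\ln n}{\eps}))$, which is
$\Omega(\frac{\ln n}{\eps})$ because $\frac1\eps\le n^{1/3}$.

For $k=2$, divide the ring into $m=\max(n,K)$ equal arcs. With probability
$\frac1m$ send all nodes to one uniformly chosen arc. Otherwise send them to
distinct arcs by a uniformly chosen injection. Place the nodes independently
and uniformly within their arcs. Two nodes share an arc with probability
exactly $\frac1m$, so by symmetry the placement is $2$-independent.
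Lemma~\ref{lem:formula} and $n\ge1000$ give
\[
\E R\ge1+\frac{n/4-1}{m}\ge1+\frac{n}{5m}.
\]
If $\E R\le1+\eps$ then $m\ge\frac{n}{5\eps}>n$, and so $K\ge\frac{n}{5\eps}$.
\end{proof}

\subsection{Hashing nodes with $7$-independence}

For high-probability bounds, the danger is that one random choice makes many
parts of the ring slightly worse at once. If each part is $3$-independent
whichever way that choice falls, then detecting the correlation between two
parts takes four nodes from each. This is the idea of \cite[Lemma 22]{BGP}. We
also correct marginals by mixing, in the manner of Alon, Goldreich and Mansour
\cite{AGM}.

\begin{lemma}\label{lem:seven}
Let $K=2$. There are constants $c,L_0>0$ with the following property. Let $q$
be an integer such that $L=n/q$ satisfies $L_0\le L\le n^{1/3}$. Then the event
$R\ge c\ln L$ has probability $1-O(\frac1L)$ for some $3$-independent
placement, and probability at least $\frac12(4L)^{-14}$ for some
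$7$-independent placement.
\end{lemma}

\begin{proof}
Put $p=(4L)^{-14}$. For $\frac L2\le m\le2L$, let $f$ be the joint density of
the placement of $m$ nodes given by Lemma~\ref{lem:three}. We first construct a
$3$-independent density $f'$ such that $pf+(1-p)f'$ is $7$-independent.

Write $f^S$ for the marginal density on a set $S$ of nodes, and put
$f_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f^S$. Then
$f^S=\sum_{T\subseteq S}f_T$, and $f_T$ integrates to zero in each variable of
$T$. We have $f_\emptyset=1$, and $f_T=0$ for $1\le|T|\le3$. The density bound
in Lemma~\ref{lem:three} gives $|f_T|\le(2m)^{|T|}$. So
$F=\sum_{4\le|T|\le7}f_T$ satisfies $|F|\le m^7(2m)^7\le2^{-7}/p$. Therefore
\[
f'=1-\frac{p}{1-p}F
\]
is a density, and it is $3$-independent. The mixture $pf+(1-p)f'$ equals
$1+p\sum_{|T|\ge8}f_T$, which is $7$-independent.

Divide the ring into $q$ equal blocks and assign nodes to blocks fully at
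random. Call a block \emph{typical} if it receives between $\frac L2$ and $2L$
nodes. Toss one independent coin, with probability $p$ of heads. Given the
assignment and the coin, fill the blocks independently. In a typical block use
the appropriate $f$ on heads and $f'$ on tails, scaled to the block. In other
blocks use fully random positions.

Conditional on either outcome of the coin, this placement is $3$-independent.
To see that it is $7$-independent overall, fix the assignment to blocks and any
seven nodes. At most one block contains four or more of them. Whichever way the
coin falls, those in the other blocks are independent and uniform in their
blocks, and independent of the exceptional block. Averaging over the coin makes
those in the exceptional block independent and uniform as well.

Now condition on heads. The nodes cut block $i$ into pieces. Let $G_i\in[0,1]$
be the sum of their squared lengths, measured in units of the block length.
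Each piece lies within a gap of the ring, so $R\ge\frac{n}{q^2}\sum_iG_i$ by
Lemma~\ref{lem:formula}. Closing a block into a ring merges two pieces, which
at most doubles the sum of squares. So \eqref{eq:three} gives
$\E G_i=\Omega(\frac{\ln L}{L})$ for a typical block, given the assignment.

By Chebyshev's inequality a block is typical with probability at least
$1-\frac4L$. By Markov's inequality, at least half the blocks are typical with
probability at least $1-\frac8L$. Fix such an assignment. The $G_i$ are then
independent, and their sum has mean $\mu=\Omega(\frac{q\ln L}{L})$ and variance
at most $\mu$. So the sum is at least $\frac\mu2$ except with probability
$\frac4\mu=O(\frac{L^2}{n})=O(\frac1L)$. In that case $R=\Omega(\ln L)$. Both
claims follow once $L_0$ is large.
\end{proof}

\subsection{Hashing nodes with any constant independence}

For fixed $k$ and $K$, define the best ratio that $k$-independence guarantees:
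\begin{equation}
\rho_k(K)=\inf\Big\{\rho:\ \lim_{n\to\infty}\ \sup_X\ \Pr(R>\rho)=0\Big\}.
\end{equation}
Here $X$ ranges over $k$-independent placements of $n$ nodes, and
$\inf\emptyset=\infty$. A lower bound on $\rho_k(K)$ rules out every failure
probability that tends to zero, however slowly.

The next construction perturbs the occupancy histogram of a random placement by
an identity of Prouhet--Tarry--Escott type, which preserves its low power sums.

\begin{lemma}\label{lem:histogram}
For odd $r\ge3$, $K\ge2$ and $0<\lambda\le1$,
\begin{equation}\label{eq:histogram}
\rho_{2r+1}(K)\ge\frac{K}{K-1}+K(K-1)e^{-\lambda}
\int_0^\lambda e^{-(K-2)x}\Big(1-\frac x\lambda\Big)\frac{x^r}{r!}\dx.
\end{equation}
\end{lemma}

\begin{proof}
For an integer $D>r$ define
\[
\sigma(i)=(-1)^i\binom ri\frac{D}{D-i}\quad(0\le i\le r), \qquad
\sigma(D)=\binom{D-1}{r}^{-1},
\]
and $\sigma(i)=0$ otherwise. Since $r$ is odd, $\sum_i\sigma(i)g(i)$ is
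$D\cdot r!$ times the divided difference of $g$ at $0,1,\ldots,r,D$. For smooth
$g$, that divided difference equals $g^{(r+1)}(\xi)/(r+1)!$ for some
$\xi\in[0,D]$. Hence
\begin{equation}\label{eq:sigma}
\sum_i\sigma(i)\,i^d=0\quad(0\le d\le r), \qquad
S(y):=\sum_i\sigma(i)(1-y)^i\ge0\quad(0\le y\le1),
\end{equation}
the latter because $r+1$ is even. As $D\to\infty$, $S(y)\to y^r$ uniformly on
$[0,1]$.

Let $P(i)=e^{-\lambda}\lambda^i/i!$, and fix $0<a<P(r)$. Then
$a\binom ri<P(i)$ for $i\le r$, so $P+a\sigma$ is positive everywhere when $D$
is large. Fix such a $D$, and fix $a'>0$ so small that $P-a'\sigma$ is also
positive everywhere.

\emph{The placement.} Divide the ring into $m=\lceil n/\lambda\rceil$ equal
arcs. Choose $\theta_+=am+O(1)$ and $\theta_-=-a'm+O(1)$ such that
$\theta_\pm\sigma$ are integer-valued. Let $\theta\in\{\theta_+,\theta_-\}$ be
random with mean zero, so that $\Pr(\theta=\theta_+)\to\frac{a'}{a+a'}>0$.

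Independently of $\theta$, assign nodes to arcs fully at random, and let
$\eta(i)$ count the arcs with $i$ nodes. If both $\eta+\theta_+\sigma$ and
$\eta+\theta_-\sigma$ are nonnegative, replace $\eta$ by $\eta+\theta\sigma$.
By \eqref{eq:sigma} this preserves the numbers of arcs and nodes. Then draw a
new assignment uniformly among those with the resulting histogram, and place
the nodes independently and uniformly within their arcs.

\emph{Independence.} Fix $s\le2r+1$ nodes and prescribe an arc for each, using
$t$ distinct arcs with multiplicities $s_1,\ldots,s_t$. List the final
occupancies as $n_1,\ldots,n_m$ in any order. Given the histogram, the
prescription holds with probability
\[
\frac{1}{(m)_t\,(n)_s}\sum_{i_1,\ldots,i_t\text{ distinct}}\
\prod_{l=1}^t(n_{i_l})_{s_l},
\]
where $(\cdot)_s$ is the falling factorial. This is a symmetric polynomial of
degree at most $2r+1$ in the $n_i$. Expand it in the power sums
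$\sum_in_i^d$. Each monomial contains at most one factor with $d>r$. Given the
initial histogram, the power sums with $d\le r$ do not depend on $\theta$, and
the others are affine in $\theta$. So the probability is affine in $\theta$,
and its mean is its value at $\theta=0$. Taking $\theta=0$ would give the fully
random assignment. Therefore the placement is $(2r+1)$-independent.

\emph{The ratio.} Condition on $\theta=\theta_+$. By the law of large numbers
for occupancies, the initial $\eta(i)/m$ tends to $P(i)$ in probability. So the
replacement occurs with probability tending to $1$, and the final histogram
divided by $m$ tends to the probability distribution $P+a\sigma$. The
occupancies of any fixed number of arcs are sampled from the histogram without
replacement. In the limit they are therefore independent, with distribution
$P+a\sigma$.

It follows that a window covering fractions $y_1,\ldots,y_t$ of consecutive
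arcs is empty with limiting probability
$\prod_l(e^{-\lambda y_l}+aS(y_l))$. For a window of length $\frac xn$ we have
$\sum_ly_l\to\frac x\lambda$, so this probability is at least $e^{-x}$. When
$x<\lambda$, a limiting fraction $1-\frac x\lambda$ of windows lie within one
arc. Thus for each fixed $x$,
\[
\liminf_{n\to\infty}\E[V(x)\mid\theta=\theta_+]\ge e^{-x}+\Delta(x),
\]
where $\Delta(x)=a(1-\frac x\lambda)S(\frac x\lambda)$ for $x<\lambda$, and
$\Delta(x)=0$ otherwise.

For fixed $x_0$ and large $n$, the variable $R'=K\int_0^{x_0}V^{K-1}\dx$ is at
most $\min(R,Kx_0)$. Jensen's inequality and Fatou's lemma give
\[
\liminf_{n\to\infty}\E[R'\mid\theta=\theta_+]\ge
K\int_0^{x_0}(e^{-x}+\Delta)^{K-1}\dx.
\]
Since $R'$ is bounded, it exceeds any smaller constant with probability bounded
away from zero. Letting $x_0\to\infty$, we obtain
\[
\rho_{2r+1}(K)\ge K\int_0^\infty(e^{-x}+\Delta)^{K-1}\dx
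\ge\frac{K}{K-1}+K(K-1)\int_0^\lambda e^{-(K-2)x}\Delta(x)\dx.
\]
Now let $D\to\infty$ and then $a\to P(r)$.
\end{proof}

\subsection{Peak-to-average load ratio with high probability}

Define
\begin{equation}
e_j(x)=\sum_{i=0}^j\frac{x^i}{i!}, \qquad
b_j(x)=\min\Big(\frac{1}{e_j(x)},\ e_{2j}(-x)\Big).
\end{equation}
Both terms of $b_j$ are classical bounds on the probability that a count with
$2j$ Poisson moments is zero. The first is the Poisson form of
\cite[Theorem 23]{BGP}, and the second is Bonferroni's. With twice as much
independence they also bound $V$ in almost every outcome, up to a small error.

\begin{lemma}\label{lem:whp}
Fix $j\ge1$ and $K\ge2$, and put $x_0=n^{1/(4j+4)}$. For any $4j$-independent
placement,
\begin{equation}
R\le K\int_0^{x_0}b_j(x)^{K-1}\dx+x_0^{-1/2}
\end{equation}
except with probability $O_j(K^2x_0^{-1/2})$.
\end{lemma}

\begin{proof}
For each $x$ we find a polynomial $p(N)=\sum_{i\le2j}c_i\binom Ni$ with three
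properties: $p(N)\ge\one[N=0]$ for integers $N\ge0$; $|c_i|=O_j(1)$ uniformly
in $x$; and $\sum_ic_i\frac{x^i}{i!}=b_j(x)$. The last sum is $\E p(Y)$ for a
Poisson variable $Y$ of mean $x$.

If $b_j(x)=e_{2j}(-x)$, take $c_i=(-1)^i$. Then $p(0)=1$, and
$p(N)=\binom{N-1}{2j}\ge0$ for $N\ge1$.

Otherwise write $e^{xz}(1-z)^N=\sum_ia_i(N)z^i$. The identity
\[
\E\big[e^{xz}(1-z)^Y\,e^{xz'}(1-z')^Y\big]=e^{xzz'}
\]
shows that the $a_i(Y)$ are orthogonal, with $\E a_i(Y)^2=\frac{x^i}{i!}$. Take
\[
p(N)=\Big(\frac{1}{e_j(x)}\sum_{i=0}^ja_i(N)\Big)^2
=\Big(\sum_{l=0}^j(-1)^l\frac{e_{j-l}(x)}{e_j(x)}\binom Nl\Big)^2.
\]
Then $p(0)=1$ and $\E p(Y)=1/e_j(x)$. The coefficients are bounded because
$e_{j-l}(x)\le e_j(x)$.

In either case $V\le\sum_ic_iM_i$. So Lemma~\ref{lem:moments} gives
$\E(V-b_j)_+=O_j((1+x)^{2j}/\sqrt n)$. For $x\ge1$, the fourth moment also
gives $\E V\le\E(N-x)^4/x^4\le4/x^2$. Since $V$ and $b_j$ lie in $[0,1]$,
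\[
R\le K\int_0^{x_0}b_j^{K-1}\dx+Z, \qquad
Z=K^2\int_0^{x_0}(V-b_j)_+\dx+K\int_{x_0}^nV\dx.
\]
We have $\E Z=O_j(K^2x_0^{2j+1}/\sqrt n+K/x_0)=O_j(K^2/x_0)$. Apply Markov's
inequality.
\end{proof}

\begin{theorem}\label{thm:whp}
Fix $k\ge2$, and put $j=\lfloor k/4\rfloor$.
\begin{enumerate}
\item $\rho_k(2)$ is finite if and only if $k\ge8$. For $K\ge3$, $\rho_k(K)$ is
  finite if and only if $k\ge4$.
\item Whenever $\rho_k(K)$ is finite,
  \begin{equation}
  \frac{K}{K-1}<\rho_k(K)\le U_j(K):=K\int_0^\infty b_j(x)^{K-1}\dx<\infty,
  \end{equation}
  and for fixed $K$ every $k$-independent placement has $R\le U_j(K)+o(1)$ with
  high probability. Here $U_1(K)\le\frac{K}{K-2}$ for $K\ge3$, $U_2(2)\le\pi$,
  and $U_j(K)\to\frac{K}{K-1}$ as $j\to\infty$.
\item For $k\ge4$, as $K\to\infty$, both $\rho_k(K)$ and $U_j(K)$ equal
  \begin{equation}
  \frac{K}{K-1}+(1+o(1))K^{-2j}.
  \end{equation}
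\item For $K=2$ and $4\le k\le7$, $R=O(\ln n)$ with high probability. For every
  $\delta>0$ and all large $n$, some $7$-independent placement has
  $R=\Omega_\delta(\ln n)$ with probability at least $n^{-\delta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $U_j(K)\le K\int_0^\infty e_j(x)^{-(K-1)}\dx$. This integral is finite
when $j(K-1)\ge2$, that is, when $k\ge8$, or when $k\ge4$ and $K\ge3$. It
equals $\frac{K}{K-2}$ for $j=1$, equals $\pi$ for $j=K=2$, and tends to
$\frac{K}{K-1}$ as $j\to\infty$ by dominated convergence. Also
$b_j(x)\ge e^{-x}$, so $U_j(K)\ge\frac{K}{K-1}$. Lemma~\ref{lem:whp} now gives
the upper bounds in parts 1 and 2. For $j=1$ and $K=2$ it gives
$R\le2\ln(1+x_0)+o(1)$, the upper bound in part 4.

Taking $L$ to be an arbitrarily large constant in \eqref{eq:three} shows that
$\rho_3(K)=\infty$. Taking $L$ to approach an arbitrarily large constant in
Lemma~\ref{lem:seven} shows that $\rho_7(2)=\infty$. Since $\rho_k$ is
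nonincreasing in $k$, this completes part 1. Taking
$L\sim n^{\min(\delta/15,\,1/4)}$ in Lemma~\ref{lem:seven} completes part 4.

Now let $k\ge4$ and $r=2j+1$, so that $k\le2r+1$. The integral in
\eqref{eq:histogram} is positive, which gives the strict inequality in part 2.
For part 3 take $\lambda=K^{-1/2}$. Extending that integral to infinity only
decreases it, so
\[
\rho_k(K)-\frac{K}{K-1}\ge
\frac{K(K-1)e^{-\lambda}}{(K-2)^{r+1}}\Big(1-\frac{r+1}{\lambda(K-2)}\Big)
=(1-o(1))K^{-2j}.
\]
For the matching upper bound, use $b_j(x)\le\frac1{1+x}$ when $x\ge\lambda$.
This range contributes $e^{-\Omega(\sqrt K)}$ to $U_j(K)$. When $x\le\lambda$,
Taylor's theorem gives $b_j(x)\le e^{-x}+\frac{x^r}{r!}$, and
$Kx^r\le K^{-1/2}$. So, uniformly in this range,
\[
b_j(x)^{K-1}\le e^{-(K-1)x}+(1+o(1))(K-1)e^{-(K-2)x}\frac{x^r}{r!}.
\]
Integrating gives $U_j(K)\le\frac{K}{K-1}+(1+o(1))K^{-2j}$.
\end{proof}

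\subsection{Other properties}

The lower bounds $\Omega(\frac n\eps)$ for $k=2$ and
$\Omega(\frac{\ln n}{\eps})$ for $k=3$ and large $n$ use only the last claim of
Lemma~\ref{lem:formula}. They therefore hold for every rule that returns the
successor of one of the $K$ probes, including rules that consult the loads and
give up consistency.

The failure at $k=2$ is not confined to artificial families. Give the nodes
identifiers $0,\ldots,n-1$, and use the linear hash $X_u=au+b\bmod1$ with
independent uniform $a,b\in[0,1)$. As in the analysis of multiply-shift in
\cite{PT}, the bad multipliers are those close to simple fractions.

\begin{lemma}
For this placement, $\Pr(R\ge L)=\Omega(\frac{1}{KL})$ for $1\le L\le\frac n4$.
Hence $\E R\ge1+\Omega(\frac{\ln n}{K})$ for $n\ge8$.
\end{lemma}

\begin{proof}
Suppose $a$ is within $\frac{1}{Kqn}$ of a reduced fraction with denominator
$q\le\frac{n}{4L}$, measured on the ring. Then the nodes lie in $q$ arcs of
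length $\frac{1}{Kq}$, so $R\ge L$ by Lemma~\ref{lem:formula}. Distinct
fractions are at least $\frac{1}{qq'}$ apart and $q+q'<Kn$, so these
neighborhoods are disjoint. Their total length is
$\sum_{q\le n/(4L)}\frac{2\varphi(q)}{Kqn}=\Omega(\frac{1}{KL})$, where
$\varphi$ is Euler's function. Integrating over $L$ gives the second claim.
\end{proof}

\subsection{Performance summary}

Table~\ref{table:summary} collects the guarantees. Its first row assumes
$n^{-1/3}\le\eps\le\frac1{10}$. The next two rows are high-probability
guarantees for fixed $K$, omitting $o(1)$ terms. The last row is for fixed $k$
as $K\to\infty$.

\begin{table}[ht]
\centering
\caption{Guarantees for the worst $k$-independent node hash}
\label{table:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|r||c|c|c|c|}
\hline
 & $k=2$ & $k=3$ & $4\le k\le7$ & $k\ge8$\\
\hline
Probes for $\E R\le1+\eps$ & $\Theta(\frac n\eps)$ &
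 $\Theta(\frac{\ln n}{\eps})$ & $\frac1\eps+O(1)$ & $\frac1\eps+O(1)$\\
Ratio, $K=2$ & unbounded & unbounded & $\Theta(\ln n)$ & $\le\pi$\\
Ratio, $K\ge3$ & unbounded & unbounded & $\le\frac{K}{K-2}$ &
 $\le\frac{K}{K-2}$\\
$\rho_k(K)-\frac{K}{K-1}$ & $\infty$ & $\infty$ & $\sim K^{-2}$ &
 $\sim K^{-2\lfloor k/4\rfloor}$\\
\hline
\end{tabular}
\end{table}

\section{Implementation}

A random polynomial of degree less than $k$ over the field with $2^w$ elements
hashes $w$-bit node identifiers $k$-independently to multiples of $2^{-w}$
\cite{WC}. Adding independent uniform offsets in $[0,2^{-w})$, for the analysis
only, gives a $k$-independent placement in our sense. Conversely, rounding down
any of our placements gives a $k$-independent hash with $w$-bit values.

Rounding changes each gap by at most $2^{-w}$, and so changes $V$ by at most
$n2^{-w}$. Lemma~\ref{lem:formula} remains valid if coincident nodes are put in
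a fixed order. So $R$ changes by at most $K^2n^2\,2^{-w}$, which is negligible
when $w$ is a large multiple of $\log_2(nK)$. A cubic polynomial, described by
four words, therefore attains the guarantees for $k=4$.

\section{Discussion}

Universality of the node hash does not by itself protect multi-probe consistent
hashing. With a $4$-independent node hash and at least three probes, the ratio
is bounded with high probability, and for large $K$ the guarantee is worse than
under full randomness by only about $K^{-2}$. With two probes a bounded ratio
needs $8$-independence, so a third probe halves the independence required.

Our lower bounds limit what independence alone can guarantee, and a particular
family may do better. For example, simple tabulation is only $3$-independent,
and we have not analyzed it. We have also assumed independent probes, which
excludes generating them by double hashing.

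Theorem~\ref{thm:whp} determines when $\rho_k(K)$ is finite and how it behaves
for large $K$, but not its exact value at a given $K$. The first open case for
two probes is $2<\rho_8(2)\le\pi$.

\begin{thebibliography}{99}

\bibitem{AGM} N.~Alon, O.~Goldreich and Y.~Mansour. Almost $k$-wise
independence versus $k$-wise independence. \emph{Information Processing
Letters}, 88(3):107--110, 2003.

\bibitem{AO} B.~Appleton and M.~O'Reilly. Multi-probe consistent hashing.
arXiv:1505.00062, 2015.

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich and R.~Peled. On $k$-wise
independent distributions and Boolean functions. arXiv:1201.3261, 2012.

\bibitem{Guan} Y.~Guan. Local rendezvous hashing: bounded loads and minimal
churn via cache-local candidates. arXiv:2512.23434, 2025.

\bibitem{Indyk} P.~Indyk. A small approximately min-wise independent family of
hash functions. \emph{Journal of Algorithms}, 38(1):84--90, 2001.

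\bibitem{Karger} D.~Karger, E.~Lehman, T.~Leighton, M.~Levine, D.~Lewin and
R.~Panigrahy. Consistent hashing and random trees: distributed caching
protocols for relieving hot spots on the World Wide Web. In \emph{STOC}, 1997.

\bibitem{KS} M.~B.~T.~Knudsen and M.~St\"ockel. Quicksort, largest bucket, and
min-wise hashing with limited independence. arXiv:1502.05729, 2015.

\bibitem{Owen} A.~B.~Owen. Randomly permuted $(t,m,s)$-nets and
$(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in
Scientific Computing}. Springer, 1995.

\bibitem{PPR} A.~Pagh, R.~Pagh and M.~Ru\v{z}i\'c. Linear probing with constant
independence. \emph{SIAM Journal on Computing}, 39(3):1107--1120, 2009.

\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup. On the $k$-independence
required by linear probing and minwise independence. In \emph{ICALP}, 2010.
Full version arXiv:1302.5127.

\bibitem{WC} M.~N.~Wegman and J.~L.~Carter. New hash functions and their use in
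authentication and set equality. \emph{Journal of Computer and System
Sciences}, 22(3):265--279, 1981.

\end{thebibliography}

\end{document}
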